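\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dvg}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\prism}{\textsf{PRISM}}

\title{Riemannian Guarantees for Stochastic Proximal Refinement\\ via Two Global Moment Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu et al.\ recently showed that repeated sampling from a proximal Gibbs distribution on a compact manifold behaves like Riemannian gradient descent. The mean step follows the negative gradient, the objective decreases in expectation, and the iterates approach stationarity, up to errors set by the temperature and the accuracy of the sampler. Their proof localizes the distribution around the proximal minimizer and analyzes it in coordinates. We give a short proof that needs no localization. Jensen's inequality bounds the second moment of a step, and the divergence theorem on the whole manifold identifies its mean. The proximal minimizer, local convexity, tail bounds, and smoothness of the nearest-point projection play no role. All three guarantees follow under the original assumptions and with the original rates, and the upper bound on the temperature is no longer required.
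\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\M} f(x),\qquad \M\subset\R^D,
\end{equation}
where the manifold $\M$ is seen only through samples from a distribution $\mu$ supported on it. The method \prism{} of Wu et al.~\cite{wu} moves from a point $x$ to an approximate sample from $\mu$ reweighted by $\exp[-(f(y)+\|y-x\|^2/(2\lambda))/\tau]$, where $\lambda$ is a stepsize and $\tau$ a temperature. Their main result, Theorems~4.3--4.5 of~\cite{wu}, says that this recursion has the drift, descent, and stationarity properties of Riemannian gradient descent.

The difficulty lies in the precision required. A step fluctuates on the scale $\sqrt{\lambda\tau}$, but the temperature may cost only $O(\lambda\tau)$ in the descent inequality, with no logarithmic loss, even when $x$ lies off the manifold. The proof in~\cite{wu} reaches this precision by a uniform Laplace analysis. It locates the minimizer of the exponent's energy, proves strong convexity in a chart around it, and shows that the rest of $\M$ carries exponentially little mass. None of these objects appears in the conclusions, which suggests a question:

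\begin{quote}\itshape
Can the first two moments of a refinement step be estimated without localizing its distribution?
\end{quote}

\textbf{Contributions.} We show that they can. First, on all of $\M$ the energy lies between two quadratics centered at the point of $\M$ nearest to $x$. An exponential moment of the step is therefore controlled by a ratio of two Gaussian integrals against $\mu$, and this ratio is bounded because $\mu$ is doubling (Lemma~\ref{lem:second}). Second, the divergence theorem, applied to the tangential parts of the constant vector fields of $\R^D$, shows that the gradient of the energy has small mean. Linearizing this gradient in the ambient space gives the mean step (Lemma~\ref{lem:mean}).

The three guarantees then take a few lines each, and they hold for every $\tau>0$, whereas~\cite{wu} fixes a ceiling $\bar\tau$ on which the stepsize threshold depends. Table~\ref{tab:compare} compares the two arguments. We use no lemma of~\cite{wu}. For completeness, we also prove their extension to manifolds with boundary.

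\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.16\linewidth}>{\raggedright\arraybackslash}p{0.47\linewidth}>{\raggedright\arraybackslash}p{0.30\linewidth}@{}}
\toprule
Step & Wu et al.~\cite{wu} & This paper\\
\midrule
Second moment & Location and uniqueness of the minimizer, Hessian bounds, nested neighborhoods, energy gap, tail bound (Lemma~B.3) & Jensen's inequality and doubling (Lemma~\ref{lem:second})\\
Mean & Integration by parts in a chart with a cutoff, removal of the cutoff, separate tangent and normal estimates (Lemma~B.4) & Divergence theorem on $\M$ (Lemma~\ref{lem:mean})\\
Sampling error & $C^2$ regularity of the projection $P$, Taylor expansion of $f\circ P$ (Lemmas~B.2, B.5) & Triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related work.} The theorems below are due to~\cite{wu}, and the individual tools are familiar. Our contribution is the shorter route.

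\noindent\textit{The original analysis.} We keep several elementary steps of~\cite{wu}: comparing the energy with a quadratic, coupling the exact and approximate samples, paying for excursions from a neighborhood of $\M$ by a second moment, and telescoping. Integration by parts is also their way of reaching the mean, although they perform it locally.

\noindent\textit{Gibbs approximations of proximal maps.} Darbon and Langlois~\cite{darbon} give representation formulas and error bounds for the mean of the Euclidean analogue of the kernel when $f$ is convex. The closest model for Lemma~\ref{lem:mean} is Theorem~4.1 of Morales, P\'erez-Aros, and Vilches~\cite{morales}. Working in $\R^D$, they observe that the gradient of the energy has mean zero, linearize it, and bound the remainder by a second moment. Their moment bound uses strong convexity of the energy, which cannot hold globally on a closed manifold. For data on a manifold, the Gaussian posterior mean is compared with the nearest-point projection in~\cite{kharitenko,zhang}.

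\noindent\textit{Stein identities and exponential moments.} The identity in Lemma~\ref{lem:mean} is a standard Stein identity on a manifold; see~\cite{barp}, and see~\cite{rawal} for a posterior version in tangent coordinates. Comparing Gibbs normalizers at two temperatures to avoid a logarithm, as in Lemma~\ref{lem:second}, is an idea from localized PAC-Bayesian bounds~\cite{catoni,audibert}. Exponential moments of Gaussian posteriors are also used in the analysis of diffusion models~\cite[Section~3.1]{analytic}.

\section{Problem Formulation}\label{sec:problem}

\noindent\textit{Notation conventions.} Distances and open balls $B(p,t)$ are Euclidean, and matrices carry the operator norm. For $y\in\M$, the matrix $\Pi_y\in\R^{D\times D}$ projects orthogonally onto $T_y\M$, and $g(y)=\Pi_y\nabla f(y)$ is the Riemannian gradient. Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $\M$, $f$, and $\mu$, and may change from line to line.

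The following collects Assumptions~2.1--2.3 of~\cite{wu}.

\begin{assumption}\label{ass:model}
The set $\M\subset\R^D$ is a nonempty compact embedded $C^3$ submanifold of dimension $m\ge1$ without boundary, and $f$ is $C^2$ near $\M$. The probability measure $\mu$ equals $\rho\,\Vol_\M$ for some strictly positive $\rho\in C^1(\M)$.
\end{assumption}

Neither connectedness nor orientability is assumed. Progress is measured at nearest feasible points, so we fix any Borel map $P:\R^D\to\M$ with $\|x-P(x)\|=\dist(x,\M)$. One exists by the measurable maximum theorem~\cite[Theorem~18.19]{aliprantis}: if a real function $F(\omega,y)$ is measurable in $\omega$ and continuous in $y$, and $y$ ranges over a compact metric space, then a minimizer of $F(\omega,\cdot)$ can be chosen measurably in $\omega$.

\section{The Proximal Refinement Recursion}\label{sec:method}

For $x\in\R^D$ and $\lambda,\tau>0$, the proximal energy and the ideal kernel are
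\[
  E_{\lambda,x}(y)=f(y)+\frac{\|y-x\|^2}{2\lambda},
  \qquad
  Q_{\lambda,\tau}(x,dy)=\frac{e^{-E_{\lambda,x}(y)/\tau}\,\mu(dy)}{\int_\M e^{-E_{\lambda,x}/\tau}\,d\mu}.
\]
Given any $X_0\in\R^D$ and positive parameters $(\lambda_k,\tau_k)_{k\ge0}$, \prism{} draws
\[
  X_{k+1}\mid X_k\sim\widehat Q_{\lambda_k,\tau_k}(X_k,\cdot),
\]
where the Markov kernel $\widehat Q$ approximates $Q$ and may return points outside $\M$. We write $p_k=P(X_k)$ and $\Delta_1=\E f(p_1)-\min_\M f$.

\section{Optimization Guarantees}\label{sec:results}

This section states the guarantees, and Appendix~\ref{app:proofs} proves them. The sampler enters only through its accuracy in the $2$-Wasserstein distance, as in Assumption~4.1 of~\cite{wu}.

\begin{assumption}\label{ass:oracle}
For some $\varepsilon\ge0$, we have $W_2(\widehat Q_{\lambda,\tau}(x,\cdot),Q_{\lambda,\tau}(x,\cdot))\le\varepsilon$ at every $(x,\lambda,\tau)$ at which the sampler is called.
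\end{assumption}

Take an optimal coupling of $Y\sim Q_{\lambda,\tau}(x,\cdot)$ and $\widehat Y\sim\widehat Q_{\lambda,\tau}(x,\cdot)$. Since $Y\in\M$, we have $\|\widehat Y-P(\widehat Y)\|\le\|\widehat Y-Y\|$. With the triangle inequality, this gives
\begin{equation}\label{eq:coupling}
  \E\|\widehat Y-Y\|^2\le\varepsilon^2,\qquad
  \E\dist(\widehat Y,\M)^2\le\varepsilon^2,\qquad
  \E\|P(\widehat Y)-Y\|^2\le4\varepsilon^2 .
\end{equation}

\subsection{Riemannian Drift and Descent}

The next three theorems hold with common constants $\lambda_{\rm loc},r\in(0,1]$ and $C<\infty$ that depend only on $\M$, $f$, and $\mu$. The first describes a step from a feasible point.

\begin{theorem}[{cf.\ \cite[Theorem~4.3]{wu}}]\label{thm:mean}
Under Assumptions~\ref{ass:model} and~\ref{ass:oracle}, let $x\in\M$, $0<\lambda\le\lambda_{\rm loc}$, and $\tau>0$. Then $\widehat Y\sim\widehat Q_{\lambda,\tau}(x,\cdot)$ satisfies
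\[
  \|\E\widehat Y-x+\lambda g(x)\|\le C\lambda(\lambda+\tau)+\varepsilon,
  \qquad
  \E\|\widehat Y-x\|^2\le C\bigl(\lambda^2\|g(x)\|^2+\lambda\tau+\varepsilon^2\bigr).
\]
\end{theorem}

The second gives descent from any point in a fixed neighborhood of $\M$, with an error that does not involve the distance to $\M$.

\begin{theorem}[{cf.\ \cite[Theorem~4.4]{wu}}]\label{thm:descent}
Under Assumptions~\ref{ass:model} and~\ref{ass:oracle}, let $\dist(x,\M)<r$, $0<\lambda\le\lambda_{\rm loc}$, and $\tau>0$. Then $p=P(x)$ is the only nearest point to $x$ in $\M$, and $\widehat Y\sim\widehat Q_{\lambda,\tau}(x,\cdot)$ satisfies
\[
  \E f(P(\widehat Y))\le f(p)-\frac\lambda2\|g(p)\|^2+C\Bigl(\lambda\tau+\frac{\varepsilon^2}{\lambda}\Bigr).
\]
\end{theorem}

\subsection{Convergence to Stationarity}

Summing the descent inequality controls the gradients along a trajectory. The starting point and the parameters of the first call are arbitrary.

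\begin{theorem}[{cf.\ \cite[Theorem~4.5]{wu}}]\label{thm:stationary}
Under Assumptions~\ref{ass:model} and~\ref{ass:oracle}, let $\lambda_k=\lambda\in(0,\lambda_{\rm loc}]$ and $\tau_k>0$ for $k\ge1$. Then, for every $N\ge1$,
\[
  \frac1N\sum_{k=1}^N\E\|g(p_k)\|^2
  \le C\left[\frac{\Delta_1}{N\lambda}+\frac1N\sum_{k=1}^N\tau_k+\Bigl(\frac\varepsilon\lambda\Bigr)^2\right].
\]
If $\tau_k\to0$, then $(p_k)$ has a measurable accumulation point $p_\infty$ with $\E\|g(p_\infty)\|^2\le C(\varepsilon/\lambda)^2$.
\end{theorem}

\subsection{Stationarity with a Boundary}

Now let $\M$ in Assumption~\ref{ass:model} have a smooth boundary. Being $C^2$ near a compact set, $f$ is Lipschitz on $\M$, say with constant $L_f$. Finitely many charts on balls and half-balls give $v,r_0>0$ such that $\mu(B(y,t))\ge vt^m$ for $y\in\M$ and $0<t\le r_0$. In this setting,~\cite{wu} measures stationarity by the proximal gap $r_\lambda(p)=f(p)-\min_\M E_{\lambda,p}\ge0$.

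\begin{theorem}[{cf.\ \cite[Theorem~4.6]{wu}}]\label{thm:boundary}
In this setting and under Assumption~\ref{ass:oracle}, let $\lambda_k=\lambda>0$ and $\tau_k>0$ for $k\ge1$. Put $G_k=r_\lambda(p_k)+\|p_{k+1}-p_k\|^2/(2\lambda)$ and $\theta_k=\tau_k(1+|\log\tau_k|)+\varepsilon$. There is a constant $C_\lambda$, depending only on $\lambda,m,L_f,\diam\M,v,r_0$, such that for all $k,N\ge1$,
\[
  \E[f(p_{k+1})-f(p_k)]\le-\E G_k+C_\lambda\theta_k,
  \qquad
  \frac1N\sum_{k=1}^N\E G_k\le\frac{\Delta_1}N+\frac{C_\lambda}N\sum_{k=1}^N\theta_k .
\]
\end{theorem}

\section{Concluding Remarks}

The drift, descent, and stationarity guarantees for \prism{} follow from two integrals over the whole manifold. This argument also separates the roles of the hypotheses. The second-moment bound uses $\mu$ only through its doubling constant. The derivative of $\rho$ enters only through the Stein identity, and the third derivative of $\M$ is needed only to linearize the effect of starting off the manifold. As in~\cite{wu}, we have not tracked how the constants depend on the dimension and the curvature.

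\appendix

\section{Proofs of the Optimization Guarantees}\label{app:proofs}

We first record some standard consequences of compactness, then prove the two moment estimates, and finally deduce the theorems. Assumption~\ref{ass:model} is in force, with no boundary until Section~\ref{app:boundary}.

\subsection{Uniform Geometry}

The following lemma says that Taylor's theorem holds along chords of $\M$ and that $\mu$ is doubling. Inequality~\eqref{eq:chord} is the usual positive-reach inequality~\cite{federer}.

\begin{lemma}\label{lem:geometry}
There are a constant $K\ge\max\{1,\max_\M\|g\|\}$ and linear maps $\Pi'_p:\R^D\to\R^{D\times D}$ of norm at most $K$ such that, for all $p,y\in\M$ and $t>0$, with $u=y-p$,
\begin{gather}
  \|u-\Pi_pu\|\le K\|u\|^2,\label{eq:chord}\\
  |f(y)-f(p)-\langle g(p),u\rangle|\le K\|u\|^2,\label{eq:f}\\
  \|g(y)-g(p)\|\le K\|u\|,\qquad \|\Pi_y-\Pi_p-\Pi'_p[u]\|\le K\|u\|^2,\label{eq:Pi}\\
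  \mu(B(p,3t))\le K\mu(B(p,t)).\label{eq:doubling}
\end{gather}
\end{lemma}

\begin{proof}
Let $B_a\subset\R^m$ be the ball of radius $a$ about the origin. Cover $\M$ by finitely many sets $\psi(B_1)$, where each $\psi:B_2\to\M$ is a bi-Lipschitz $C^3$ local parametrization with bounded second derivatives. By compactness, there is $\delta>0$ such that $\M\cap B(p,\delta)\subset\psi(B_2)$ whenever $p\in\psi(B_1)$.

If $\|u\|<\delta$, write $p=\psi(w)$ and $y=\psi(w')$. Then $u=D\psi(w)(w'-w)+O(\|u\|^2)$, and the first term is tangent at $p$. This gives~\eqref{eq:chord}, which for $\|u\|\ge\delta$ holds with constant $1/\delta$. Since $\rho$ lies between two positive constants, the same charts show that $\mu(B(p,t))$ lies between two positive constant multiples of $\min\{t,\delta\}^m$. This gives~\eqref{eq:doubling}.

The map $y\mapsto\Pi_y$ is $C^2$, as it equals $D\psi(D\psi^\top D\psi)^{-1}D\psi^\top$ in a chart. By a partition of unity, extend $\Pi$ and $f|_\M$ to compactly supported $C^2$ maps on $\R^D$, and let $\Pi'_p$ be the derivative of $\Pi$ at $p$. Taylor's theorem in $\R^D$, applied to $\Pi\nabla f$ and to $\Pi$, gives~\eqref{eq:Pi}. Applied to $f$, it gives~\eqref{eq:f}, because $\langle\nabla f(p)-g(p),u\rangle=\langle\nabla f(p),u-\Pi_pu\rangle=O(\|u\|^2)$.
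\end{proof}

\subsection{Moments of an Ideal Step}

\noindent\textbf{Notation.} Fix $x\in\R^D$ and $\lambda,\tau>0$, let $Y\sim Q_{\lambda,\tau}(x,\cdot)$, and write
\[
  p=P(x),\quad n=x-p,\quad d=\|n\|,\quad q=\|g(p)\|,\quad s=\lambda\tau,\quad u=y-p,\quad U=Y-p.
\]
The law of $Y$ is proportional to $e^{-\phi/s}\mu$, where
\[
  \phi(y)=\lambda\bigl(E_{\lambda,x}(y)-E_{\lambda,x}(p)\bigr)
  =\lambda\bigl(f(y)-f(p)\bigr)+\tfrac12\|u\|^2-\langle n,u\rangle .
\]
Since $p$ minimizes the distance to $x$, we have $\Pi_pn=0$. Hence~\eqref{eq:chord} gives
\begin{equation}\label{eq:normal}
  |\langle n,u\rangle|=|\langle n,u-\Pi_pu\rangle|\le Kd\|u\|^2,\qquad y\in\M.
\end{equation}

\noindent\textbf{Second moment.} We bound the size of the step by comparing $\phi$ with $\|u\|^2/2$.

\begin{lemma}\label{lem:second}
If $\lambda+d\le1/(8K)$, then $\E\|U\|^2\le32\lambda^2q^2+8s\log K$.
\end{lemma}

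\begin{proof}
By~\eqref{eq:f}, \eqref{eq:normal}, and $\lambda q\|u\|\le2\lambda^2q^2+\|u\|^2/8$, every $y\in\M$ satisfies
\begin{equation}\label{eq:sandwich}
  \bigl|\phi(y)-\tfrac12\|u\|^2\bigr|
  \le\lambda q\|u\|+K(\lambda+d)\|u\|^2
  \le2\lambda^2q^2+\tfrac14\|u\|^2 .
\end{equation}
For $t>0$, Tonelli's theorem gives
\[
  J(t):=\int_\M e^{-\|u\|^2/t}\,\mu(dy)=\int_0^\infty\mu\bigl(B(p,\sqrt{ta}\,)\bigr)e^{-a}\,da .
\]
Thus $J$ is nondecreasing, and $J(9t)\le KJ(t)$ by~\eqref{eq:doubling}. Apply Jensen's inequality, and then use~\eqref{eq:sandwich} in both the numerator and the denominator:
\[
  \exp\Bigl(\frac{\E\|U\|^2}{8s}\Bigr)
  \le\frac{\int e^{(\|u\|^2/8-\phi)/s}\,d\mu}{\int e^{-\phi/s}\,d\mu}
  \le e^{4\lambda^2q^2/s}\,\frac{J(8s)}{J(4s/3)}
  \le Ke^{4\lambda^2q^2/s}.
\]
Taking logarithms proves the lemma.
\end{proof}

\noindent\textbf{Mean displacement.} For the direction of the step we use the divergence theorem: every $C^1$ tangent vector field $W$ on a compact Riemannian manifold without boundary, orientable or not, satisfies $\int\dvg W\,d\Vol=0$.

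\begin{lemma}\label{lem:mean}
If $\lambda+d\le1/(8K)$, then $\|\E U+\lambda g(p)\|\le C\bigl[(\lambda+d)\lambda q+\lambda\sqrt s+s\bigr]$.
\end{lemma}

\begin{proof}
View the Riemannian gradient $\grad\phi(y)=\lambda g(y)+\Pi_yu-\Pi_yn$ as a vector in $\R^D$. For each standard basis vector $e_i$, let $V_i(y)=\rho(y)\Pi_ye_i$. This is a $C^1$ tangent field, and
\[
  \dvg\bigl(e^{-\phi/s}V_i\bigr)
  =\Bigl(\frac{\dvg V_i}{\rho}-\frac{\langle\grad\phi,e_i\rangle}{s}\Bigr)e^{-\phi/s}\rho .
\]
The left side integrates to zero, so $\langle\E\grad\phi(Y),e_i\rangle=s\,\E[(\rho^{-1}\dvg V_i)(Y)]$. The functions $\rho^{-1}\dvg V_i$ are continuous on $\M$ and do not depend on $x$, $\lambda$, or $\tau$. Therefore
\begin{equation}\label{eq:stein}
  \E\grad\phi(Y)=O(s).
\end{equation}

Define the $D\times D$ matrix $A$ by $Aw=\Pi'_p[w]\,n$, so that $\|A\|\le Kd\le1/8$. By~\eqref{eq:Pi} and $\Pi_pn=0$, we have $\Pi_yn=Au+O(\|u\|^2)$ and $g(y)=g(p)+O(\|u\|)$. By~\eqref{eq:chord} with $p$ and $y$ exchanged, $\Pi_yu=u+O(\|u\|^2)$. Hence, on all of $\M$,
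\[
  \grad\phi(y)=\lambda g(p)+(I-A)u+O\bigl(\lambda\|u\|+\|u\|^2\bigr).
\]
Take expectations, apply~\eqref{eq:stein}, and rearrange:
\[
  (I-A)\bigl(\E U+\lambda g(p)\bigr)=-\lambda Ag(p)+O\bigl(s+\lambda\E\|U\|+\E\|U\|^2\bigr).
\]
The first term on the right has norm at most $Kd\lambda q$. The second is $O(\lambda^2q+\lambda\sqrt s+s)$ by Lemma~\ref{lem:second}, Cauchy--Schwarz, and $q\le K$. Since $\|(I-A)^{-1}\|\le2$, the lemma follows.
\end{proof}

We will take $\lambda_{\rm loc}=r\le1/(16K)$, so both lemmas apply whenever $\lambda\le\lambda_{\rm loc}$ and $d<r$. The value is fixed in Section~\ref{app:descent}.

\subsection{Proof of Theorem~\ref{thm:mean}}

\begin{proof}
Here $p=x$ and $d=0$. Since $q\le K$ and $2\lambda\sqrt s\le\lambda^2+s$, Lemma~\ref{lem:mean} gives $\|\E Y-x+\lambda g(x)\|\le C(\lambda^2+s)$. By~\eqref{eq:coupling}, $\|\E\widehat Y-\E Y\|\le\varepsilon$, which proves the first bound. The second follows from $\E\|\widehat Y-x\|^2\le2\E\|U\|^2+2\varepsilon^2$ and Lemma~\ref{lem:second}.
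\end{proof}

\subsection{Proof of Theorem~\ref{thm:descent}}\label{app:descent}

\begin{proof}
Suppose that $\lambda+d\le1/(8K)$. By~\eqref{eq:normal}, every $y\in\M$ satisfies $\|y-x\|^2-d^2=\|u\|^2-2\langle n,u\rangle\ge\frac34\|u\|^2$, so $p$ is the only nearest point.

Apply~\eqref{eq:f} at $y=P(\widehat Y)$, and write $P(\widehat Y)-p=U+(P(\widehat Y)-Y)$. Using~\eqref{eq:coupling}, and then Lemmas~\ref{lem:second} and~\ref{lem:mean}, we get
\begin{align*}
  \E f(P(\widehat Y))-f(p)
  &\le\langle g(p),\E U\rangle+2q\varepsilon+2K\E\|U\|^2+8K\varepsilon^2\\
  &\le-\lambda q^2+2q\varepsilon+C\bigl[(\lambda+d)\lambda q^2+\lambda q\sqrt s+qs+s+\varepsilon^2\bigr]\\
  &\le-\lambda q^2+2q\varepsilon+C_0\bigl[(\lambda+d)\lambda q^2+s+\varepsilon^2\bigr].
\end{align*}
The last line uses $2\lambda q\sqrt s\le\lambda^2q^2+s$ and $q\le K$, and $C_0>0$ depends only on $\M$, $f$, and $\mu$. Now set
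\[
  \lambda_{\rm loc}=r=\min\Bigl\{\frac1{16K},\frac1{8C_0}\Bigr\}.
\]
For $\lambda\le\lambda_{\rm loc}$ and $d<r$ we have $C_0(\lambda+d)\le1/4$. The bounds $2q\varepsilon\le\lambda q^2/4+4\varepsilon^2/\lambda$ and $\varepsilon^2\le\varepsilon^2/\lambda$ complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stationary}}

\begin{proof}
At every input $x\in\R^D$,
\[
  \frac\lambda2q^2+\E f(P(\widehat Y))-f(p)\le C\Bigl(\lambda\tau+\frac{\varepsilon^2}\lambda+d^2\Bigr).
\]
For $d<r$ this follows from Theorem~\ref{thm:descent}. For $d\ge r$ it holds because the left side is at most $K^2+\max_\M f-\min_\M f$ and $d^2\ge r^2$. Apply it conditionally on $X_k$, where $k\ge1$. By~\eqref{eq:coupling} for the call that produced $X_k$, we have $\E\dist(X_k,\M)^2\le\varepsilon^2\le\varepsilon^2/\lambda$. Thus
\[
  \frac\lambda2\E\|g(p_k)\|^2\le\E f(p_k)-\E f(p_{k+1})+C\Bigl(\lambda\tau_k+\frac{\varepsilon^2}\lambda\Bigr).
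\]
Summing over $1\le k\le N$ and dividing by $N\lambda/2$ proves the first claim.

Let $\ell=\liminf_k\|g(p_k)\|^2$. If $\tau_k\to0$, the first claim and Fatou's lemma give $\E\ell\le\liminf_k\E\|g(p_k)\|^2\le C(\varepsilon/\lambda)^2$. By compactness, the continuous function $y\mapsto\liminf_k\|p_k-y\|+\bigl|\|g(y)\|^2-\ell\bigr|$ has minimum zero on $\M$. A measurable minimizer, which exists as in Section~\ref{sec:problem}, is the required point $p_\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}

This is the small-ball argument of~\cite{wu}, with Jensen's inequality in place of the variational description of the kernel.

\begin{proof}
Fix $x\in\R^D$ and $\tau>0$, keep the notation $p,n,d,Y$, and put
\[
  h(y)=E_{\lambda,p}(y)-\min_\M E_{\lambda,p}=f(y)-f(p)+r_\lambda(p)+\frac{\|y-p\|^2}{2\lambda}.
\]
On $\M$, the function $h$ has a zero and is Lipschitz with constant $L=L_f+\diam(\M)/\lambda$. Integrating over the ball of radius $t=\min\{\tau,r_0\}$ about that zero gives $\int e^{-h/\tau}d\mu\ge e^{-L}vt^m$. Up to an additive constant, $E_{\lambda,x}-h$ equals $-\langle n,y-p\rangle/\lambda$, whose absolute value is at most $Ld$. Hence
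\[
  e^{\E h(Y)/\tau}\le\E e^{h(Y)/\tau}\le\frac{e^{2Ld/\tau}}{\int e^{-h/\tau}\,d\mu}\le\frac{e^{2Ld/\tau+L}}{vt^m}.
\]
Taking logarithms and using~\eqref{eq:coupling}, we obtain
\[
  \E h(P(\widehat Y))\le\E h(Y)+2L\varepsilon\le2L(d+\varepsilon)+\tau\Bigl(L+\log\frac1{vt^m}\Bigr).
\]
The last term is at most $C_\lambda\tau(1+|\log\tau|)$. For $x=X_k$ with $k\ge1$, we have $h(p_{k+1})=f(p_{k+1})-f(p_k)+G_k$, and $\E\dist(X_k,\M)\le\varepsilon$ by~\eqref{eq:coupling}. This proves the first inequality, and summing it over $k$ proves the second.
\end{proof}

\end{document}
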